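\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Nash equilibria for risk-sensitive ergodic games]
{Nash equilibria for risk-sensitive continuous-time games with ergodic costs:
a short proof under a corrected Lyapunov condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghosh, Golui, Pal and Pradhan state that a nonzero-sum continuous-time
stochastic game on a denumerable state space, with risk-sensitive ergodic
costs, has a stationary Nash equilibrium under irreducibility, continuity and
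Lyapunov conditions. We give a short proof of their theorem in its bounded-cost
case. In the unbounded-cost case the statement is false: we construct a game
that meets all their hypotheses and has no stationary equilibrium. Our proof
covers that case under one more condition, namely that outside a finite set the
costs are at most a fixed fraction, less than one, of the Lyapunov decay rate.
It applies Fan's theorem once, to strategies and eigenfunctions together, and
verifies the result with two explicit barriers. Solvability of the coupled HJB
equations and the characterization of stationary equilibria are proved without
the extra condition.

\medskip\noindent
{\bf Keywords:} Nonzero-sum game, risk-sensitive ergodic cost, coupled HJB
equations, Lyapunov function, Nash equilibrium, counterexample.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns two players who jointly control a continuous-time Markov
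chain on a denumerable state space. Each of them seeks to minimize the growth
rate of the expected exponential of an accumulated cost. For one controller
this criterion goes back to Howard and Matheson \cite{HM}; the survey \cite{BB}
describes its later development. Nonzero-sum games with this criterion are
treated in discrete time in \cite{BG,WC,BPPS} and in continuous time in
\cite{GKP}. The work closest to ours is that of Ghosh, Golui, Pal and Pradhan
\cite{GGPP}, where both transition rates and costs may be unbounded. Their main
result \cite[Theorem~3.2]{GGPP} asserts the existence of a stationary Nash
equilibrium under a Lyapunov condition that has two forms, (a) for bounded and
(b) for unbounded costs. It is recalled below as Assumption~\ref{A2}.

The argument in \cite{GGPP} first solves each player's control problem against
a fixed opponent. This step follows Biswas and Pradhan \cite{BP} and uses a
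nonlinear Kre\u{\i}n--Rutman theorem on finite sets, a passage to the limit and
a truncation of the cost. A stochastic representation of the eigenfunction is
then used to obtain uniqueness, and continuity in the opponent's strategy.
Finally, Fan's theorem is applied to the best responses. The proofs in
\cite{BG,BPPS} also proceed through the one-player problem and its dependence on
the opponent.

Our results are the following. All of them assume the nonexplosion, stability
and continuity conditions of \cite{GGPP} (Assumptions~\ref{A1}--\ref{A3}).
\begin{enumerate}
\item The coupled Hamilton--Jacobi--Bellman (HJB) equations have a positive
solution (Theorem~\ref{T:HJB}).
\item A stationary Nash equilibrium exists in case (a). One exists in case (b)
if the ratio of each cost to the Lyapunov rate $\ell$ has upper limit less than
one (Theorem~\ref{T:Nash}). Deviations may depend on the history.
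\item Without an extra condition, case (b) of \cite[Theorem~3.2]{GGPP} is false
(Proposition~\ref{P:ex}). So that theorem cannot be proved exactly as stated.
The error lies in the continuity lemma \cite[Lemma~3.3]{GGPP}. We recover
existence for every game in which the conclusion of that lemma does hold
(Proposition~\ref{P:usc}).
\item The characterization of stationary equilibria in
\cite[Theorem~3.3]{GGPP} holds in both cases (Theorem~\ref{T:conv}).
\end{enumerate}
We do not need the further hypothesis of \cite{GGPP} that some state leads to
all others in one jump, although the counterexample satisfies it.

The proof of (1) and (2) never solves a one-player problem. We normalize the
unknown eigenfunctions by their sum over a finite set and bound them by a power
of the Lyapunov function $W$. They then range over a compact convex set, and
one fixed point yields the strategies and eigenpairs at once. The barriers
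$\psi\pm\varepsilon W$ identify the eigenvalues as equilibrium costs. No
approximation, stochastic representation, uniqueness or continuity of
eigenpairs is involved.

Several ingredients are adapted from elsewhere. The normalized map comes from
the fixed point proof of the Perron--Frobenius theorem \cite{DH}. Taking
strategies and values as joint unknowns is familiar from discounted stochastic
games, whose equilibrium theory begins with \cite{Fi,Ta}. The barriers are of
Phragm\'en--Lindel\"of type, and a condition like the one in (2) is used for
diffusions in \cite{ABS}. For (4) we keep the finite-set approximation and the
touching argument of \cite{BP,GGPP}, with a pointwise maximum principle in
place of the stochastic representation.

Section 2 sets out the model and the hypotheses. Section 3 contains the
existence proof, followed by the characterization. The counterexample is in
Section 4.

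\section{The game model}

The game has the following data, where $k=1,2$ labels the players.
\begin{itemize}
\item A denumerable state space $S$, with an arbitrary reference state $i_0$.
\item Nonempty compact metric action spaces $U_k(i)$, $i\in S$. We put
$U(i)=U_1(i)\times U_2(i)$.
\item Transition rates $\bar\pi_{ij}(u)$, $u\in U(i)$, nonnegative for
$j\ne i$, with $\sum_j\bar\pi_{ij}(u)=0$ and
$\bar\pi_i:=\sup_u[-\bar\pi_{ii}(u)]<\infty$.
\item Cost rates $\bar c_k(i,u)\ge0$.
\end{itemize}
Let $V_k(i)$ be the set of probability measures on $U_k(i)$ with the weak
topology. For $a=(a_1,a_2)\in V(i):=V_1(i)\times V_2(i)$, let $\pi_{ij}(a)$ and
$c_k(i,a)$ be the integrals of $\bar\pi_{ij}$ and $\bar c_k(i,\cdot)$ against
$a_1\otimes a_2$. The state process is denoted by $Y$.

\begin{definition}
An admissible strategy of player $k$ is a process $v_k(t)\in V_k(Y(t-))$ that
is predictable for the filtration of $Y$. These strategies form the set
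$\mathcal A_k$. The stationary ones, $v_k(t)=v_k(Y(t-))$, form the set
$\mathcal S_k=\prod_iV_k(i)$, which is convex, compact and metrizable in the
product topology.
\end{definition}

For $v=(v_1,v_2)\in\mathcal A_1\times\mathcal A_2$, let $E_i^v$ be the
expectation under which $Y$ starts at $i$ and jumps to $j\ne Y(t-)$ with
intensity $\pi_{Y(t-)j}(v(t))$; see \cite{KR,GP} for the construction.

\begin{assumption}\label{A1}
There are $\tilde W:S\to[1,\infty)$ and constants $C_1,C_2,C_3$ such that
$\sum_j\bar\pi_{ij}(u)\tilde W(j)\le C_1\tilde W(i)+C_2$ and
$\bar\pi_i\le C_3\tilde W(i)$ for all $i\in S$, $u\in U(i)$.
\end{assumption}

The risk-sensitive ergodic cost of player $k$ is
\[
J_k(i,v)=\limsup_{T\to\infty}\frac1T\ln
E_i^v\Big[e^{\int_0^Tc_k(Y(t-),v(t))\,dt}\Big]\ \ge0 .
\]
A function on $S$ is called norm-like if its sublevel sets are finite.

\begin{assumption}\label{A2}
The chain is irreducible under each pair in $\mathcal S_1\times\mathcal S_2$.
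There are $W:S\to[1,\infty)$, $\ell:S\to[0,\infty)$, a finite set $\mathcal K$
and $C_4>0$ with
\begin{equation}\label{lyap}
\sum_j\bar\pi_{ij}(u)W(j)\le C_4I_{\mathcal K}(i)-\ell(i)W(i),
\qquad i\in S,\ u\in U(i),
\end{equation}
and one of the following holds:
\begin{itemize}
\item[(a)] $\ell$ is a constant
$\gamma>\max\{\|\bar c_1\|_\infty,\|\bar c_2\|_\infty\}$;
\item[(b)] $\ell$ and $\ell-\max_u\bar c_k(\cdot,u)$, $k=1,2$, are norm-like.
\end{itemize}
\end{assumption}

\begin{definition}
A pair $v\in\mathcal A_1\times\mathcal A_2$ is a Nash equilibrium if
$J_1(i,v)\le J_1(i,(w_1,v_2))$ and $J_2(i,v)\le J_2(i,(v_1,w_2))$ for all
$i\in S$, $w_1\in\mathcal A_1$ and $w_2\in\mathcal A_2$.
\end{definition}

\begin{assumption}\label{A3}
For all $i,j,k$, the functions $\bar\pi_{ij}(u)$, $\bar c_k(i,u)$ and
$\sum_{l}\bar\pi_{il}(u)W(l)$ are continuous in $u\in U(i)$.
\end{assumption}

The hypotheses of \cite{GGPP} are Assumptions~\ref{A1}--\ref{A3} together with
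the condition
\begin{equation}\label{hub}
\bar\pi_{i_0j}(u)>0\quad\text{for all }j\ne i_0,\ u\in U(i_0),
\end{equation}
which we do not impose. Now consider the inequalities
\begin{equation}\label{margin}
\liminf_{i\to\infty}\Big[\theta\ell(i)-\max_u\bar c_k(i,u)\Big]>0,
\qquad k=1,2 .
\end{equation}
Assumption~\ref{A2} implies them for $\theta=1$. The correction is as follows.

\begin{assumption}\label{A4}
The inequalities \eqref{margin} hold for some $\theta\in(0,1)$.
\end{assumption}

\begin{remark}\label{R:margin}
In case (a) this is automatic: take $\theta<1$ with
$\theta\gamma>\max_k\|\bar c_k\|_\infty$. In case (b) it means that
$\limsup_{i}\max_u\bar c_k(i,u)/\ell(i)<1$ for $k=1,2$. This holds in the
application in \cite[Section~4]{GGPP}, where $\ell(i)=\alpha i$ and, for large
$i$, $\bar c_k(i,u)\le p_ki$ with $p_k<\alpha$.
\end{remark}

Let $L^\infty_W$ be the space of functions $f$ on $S$ with $\sup|f|/W<\infty$.
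For such $f$ put
\[
L_k^af(i)=\sum_j\pi_{ij}(a)f(j)+c_k(i,a)f(i),\qquad a\in V(i),
\]
and write $L_k^vf(i)=L_k^{v(i)}f(i)$ when $v$ is stationary. The coupled HJB
equations, for a stationary pair $v$, numbers $\rho_k$ and functions $\psi_k$
with $\psi_k(i_0)=1$, are
\begin{equation}\label{HJB}
\left\{
\begin{aligned}
\rho_1\psi_1(i)&=L_1^v\psi_1(i)=\min_{a_1\in V_1(i)}L_1^{a_1,v_2(i)}\psi_1(i),\\
\rho_2\psi_2(i)&=L_2^v\psi_2(i)=\min_{a_2\in V_2(i)}L_2^{v_1(i),a_2}\psi_2(i),
\end{aligned}
\right.\qquad i\in S.
\end{equation}

We use three standard facts.

\smallskip\noindent
\emph{Fan's theorem} \cite{Fan}. Let $C$ be a nonempty compact convex subset of
a Hausdorff locally convex space. A correspondence from $C$ to $C$ with closed
graph and nonempty convex values has a fixed point.

\smallskip\noindent
\emph{Nonexplosion and Dynkin's formula} (see \cite{GP,KR}). Under
Assumption~\ref{A1}, $Y$ does not explode under any admissible pair $v$. Hence
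the exit times $\tau_n$ from finite sets increasing to $S$ tend to infinity
almost surely. For $f\in L^\infty_W$, $\lambda\in\mathbb R$ and
$Z_t=\exp\int_0^t[c_k(Y(s-),v(s))-\lambda]\,ds$,
\begin{equation}\label{dynkin}
E_i^v\big[Z_{T\wedge\tau_n}f(Y(T\wedge\tau_n))\big]
=f(i)+E_i^v\int_0^{T\wedge\tau_n}Z_t\,(L_k^{v(t)}-\lambda)f(Y(t-))\,dt .
\end{equation}
All terms are integrable, because $Z_t$ and $\sum_j|\pi_{Y(t-)j}(v(t))|W(j)$
are bounded for $t\le T\wedge\tau_n$.

\smallskip\noindent
\emph{Maximum principle.} If $0\le f\in L^\infty_W$ and $f(i)=0$, then
$L_k^af(i)=\sum_{j\ne i}\pi_{ij}(a)f(j)\ge0$. If moreover $L_k^vf\le\lambda f$
on $S$ for a stationary pair $v$, then no transition leaves the zero set of
$f$, and so $f\equiv0$ by irreducibility.

\section{Coupled HJB equations and existence of Nash equilibrium}

Assumptions~\ref{A1}--\ref{A3} are in force throughout this section. Fix
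$\theta\in(0,1]$ satisfying \eqref{margin}, with $\theta<1$ whenever
Assumption~\ref{A4} holds.

\begin{lemma}\label{L:basic}
{\rm(i)} There are $\delta,b>0$ and a nonempty finite set $B$ such that, for
$k=1,2$ and all mixed actions $a$,
\begin{equation}\label{drift}
L_k^aW\le-\delta W+bI_B\ \text{ on }S,\qquad
L_k^aW^\theta\le-\delta W^\theta\ \text{ on }B^c .
\end{equation}
{\rm(ii)} For each $i$, the map $(a,f)\mapsto L_k^af(i)$ is continuous on
$V(i)\times\{f:|f|\le W\}$, where functions converge pointwise.
\end{lemma}

\begin{proof}
(i) By \eqref{margin}, choose $\delta>0$ and a nonempty finite
$B\supset\mathcal K$ with $\bar c_k\le\theta\ell-\delta$ off $B$. The first
inequality then follows from \eqref{lyap} for large $b$. For the second,
concavity of $t\mapsto t^\theta$ gives, for $i\notin B$,
\[
\sum_j\pi_{ij}(a)W(j)^\theta\le\theta W(i)^{\theta-1}\sum_j\pi_{ij}(a)W(j)
\le-\theta\ell(i)W(i)^\theta .
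\]
(ii) By Assumption~\ref{A3} and Dini's theorem,
$\sum_{j\ne i}\bar\pi_{ij}(u)W(j)$ converges uniformly on $U(i)$. So
$L_k^af(i)$ is a uniform limit of finite sums, each continuous in $(a,f)$.
\end{proof}

The next lemma turns inequalities for $L_k$ into bounds on $J_k$. For an
admissible pair $v$, the notation $L_k^vf\le\lambda f$ means that
$L_k^{v(t)}f(Y(t-))\le\lambda f(Y(t-))$ for all $t>0$, and likewise for $\ge$.

\begin{lemma}\label{L:verify}
Let $v\in\mathcal A_1\times\mathcal A_2$, $f\in L^\infty_W$,
$\lambda\in\mathbb R$ and $i\in S$.
\begin{itemize}
\item[(i)] If $L_k^vf\le\lambda f$ and $f>0$, then $J_k(i,v)\le\lambda$.
\item[(ii)] If $L_k^vf\ge\lambda f$, $\sup f<\infty$ and $f(i)>0$, then
$J_k(i,v)\ge\lambda$.
\item[(iii)] If $L_k^vf\ge\lambda f$, $\theta<1$ and $0<f\le CW^\theta$ for a
constant $C$, then $J_k(i,v)\ge\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) and (iii), let $\eta\in(0,\delta)$ and take $\varepsilon>0$ with
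$\varepsilon b\le\eta\min_Bf$ and $\varepsilon W(i)<f(i)$.

(i) Put $\mu=\max\{\lambda,-\delta\}$ and $g=f+\varepsilon W\ge\varepsilon$. By
\eqref{drift},
\[
L_k^vg\le(\lambda+\eta)f-\delta\varepsilon W\le(\mu+\eta)g .
\]
Formula \eqref{dynkin} for $g$ and $\mu+\eta$, with Fatou's lemma, gives
$\varepsilon E_i^vZ_T\le g(i)$ for all $T$. Thus $J_k(i,v)\le\mu+\eta$, and
hence $0\le J_k(i,v)\le\mu$. In particular $\mu\ne-\delta$, so $\mu=\lambda$.

(ii) By \eqref{dynkin}, $E_i^vZ_{T\wedge\tau_n}\ge f(i)/\sup f$. Since
$c_k\ge0$, we have $Z_{T\wedge\tau_n}\le e^{|\lambda|T}Z_T$. So either
$E_i^vZ_T=\infty$ or dominated convergence applies. In both cases
$E_i^vZ_T\ge f(i)/\sup f>0$ for all $T$, which proves the claim.

(iii) The function $g=f-\varepsilon W$ is positive at $i$, and it is bounded
above because $\theta<1$. We may assume $\lambda\ge0$. By \eqref{drift},
\[
L_k^vg\ge(\lambda-\eta)f+\delta\varepsilon W\ge(\lambda-\eta)g .
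\]
Apply (ii) and let $\eta\downarrow0$.
\end{proof}

We come to the fixed point argument. Let each $\mathcal R_k$ be either
$\mathcal S_k$ or a one-point subset of it, and put
$\mathcal R=\mathcal R_1\times\mathcal R_2$. For $B\subset D\subset S$ let
\[
X_D=\Big\{\psi\in\mathbb R^S:\ 0\le\psi\le W^\theta I_D,\
\sum_{i\in B}\psi(i)=1\Big\}.
\]
This set is nonempty, convex and compact in the product topology.
Theorems~\ref{T:HJB} and \ref{T:Nash} need only $\mathcal R_k=\mathcal S_k$ and
$D=S$; the other choices serve in Section~\ref{S:conv}.

\begin{lemma}\label{L:fix}
There are $v\in\mathcal R$ and $\psi_1,\psi_2\in X_D$ such that, for $k=1,2$
and $\rho_k=\sum_{i\in B}L_k^v\psi_k(i)$,
\begin{equation}\label{fix}
L_k^v\psi_k\le\max\{\rho_k,-\delta\}\,\psi_k\ \text{ on }D,
\qquad L_k^w\psi_k\ge\rho_k\psi_k\ \text{ on }S,
\end{equation}
for every $w\in\mathcal R$ that differs from $v$ at most in its $k$th
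component. If $D=S$, then any such $v,\psi_1,\psi_2$ satisfy
\begin{equation}\label{eig}
\psi_k>0,\qquad L_k^v\psi_k=\rho_k\psi_k,\qquad 0\le J_k(\cdot,v)\le\rho_k .
\end{equation}
\end{lemma}

\begin{proof}
For $z=(v,\psi_1,\psi_2)$ in the compact convex set
$\mathcal R\times X_D\times X_D$, define $\rho_k$ as in the statement. By
Lemma~\ref{L:basic}(ii) it is continuous in $z$, so $|\rho_k|\le M$ for a
constant $M>0$. Put
\[
\lambda_k(i)=\begin{cases}\rho_k,&i\in B,\\
\max\{\rho_k,-\delta\},&i\notin B,\end{cases}
\qquad m(i)=M+\max_{j\in B\cup\{i\}}\bar\pi_j .
\]
Define $\psi_k'=0$ off $D$ and
\begin{equation}\label{step}
\psi_k'(i)=\psi_k(i)+\frac{L_k^v\psi_k(i)-\lambda_k(i)\psi_k(i)}{m(i)},
\qquad i\in D .
\end{equation}
We check that $\psi_k'\in X_D$. With $v$ and $\lambda_k$ held fixed, the right
side of \eqref{step} is a linear form in $\psi_k$, and its coefficients are
nonnegative by the choice of $m$. Hence $\psi_k'\ge0$. On $D\setminus B$ we may
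replace $\psi_k$ by its upper bound $W^\theta$ in this form; then \eqref{drift}
and $\lambda_k\ge-\delta$ give $\psi_k'\le W^\theta$. On $B$ the function $m$
is constant, so $\sum_B\psi_k'=1$ by the definition of $\rho_k$. In particular
$\psi_k'\le1\le W^\theta$ on $B$.

Let $\Gamma_1(z)$ be the set of $w_1\in\mathcal R_1$ that minimize
$L_1^{w_1,v_2}\psi_1(i)$ over $\mathcal R_1$ for every $i$, and define
$\Gamma_2(z)$ symmetrically. This expression depends on $w_1$ only through
$w_1(i)$, and it is continuous and affine in $w_1(i)$. So the sets
$\Gamma_k(z)$ are nonempty and convex. By Lemma~\ref{L:basic}(ii), the
correspondence
\[
z\mapsto\Gamma_1(z)\times\Gamma_2(z)\times\{(\psi_1',\psi_2')\}
\]
has closed graph. Fan's theorem gives a fixed point. There
$L_k^w\psi_k\ge L_k^v\psi_k=\lambda_k\psi_k$ on $D$, while
$L_k^w\psi_k\ge0=\psi_k$ off $D$. This proves \eqref{fix}.

Now let $D=S$. The first inequality in \eqref{fix} gives $\psi_k>0$ by the
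maximum principle. It then gives $0\le J_k(\cdot,v)\le\max\{\rho_k,-\delta\}$
by Lemma~\ref{L:verify}(i). So this maximum equals $\rho_k$, and \eqref{eig}
follows from \eqref{fix} with $w=v$.
\end{proof}

\begin{thm}\label{T:HJB}
Under Assumptions~\ref{A1}--\ref{A3}, the system \eqref{HJB} has a solution
with $v\in\mathcal S_1\times\mathcal S_2$, $\rho_k\ge0$ and
$0<\psi_k\le CW^\theta$ for some constant $C$.
\end{thm}

\begin{proof}
Take $\mathcal R_k=\mathcal S_k$ and $D=S$ in Lemma~\ref{L:fix}, and divide
$\psi_k$ by $\psi_k(i_0)$.
\end{proof}

\subsection{The existence of Nash equilibria}

\begin{thm}\label{T:Nash}
Let Assumptions~\ref{A1}--\ref{A3} hold, and in case {\rm(b)} let
Assumption~\ref{A4} hold as well. Then the stationary pair $v$ of
Theorem~\ref{T:HJB} is a Nash equilibrium, and $J_k(i,v)=\rho_k$ for all
$i\in S$ and $k=1,2$.
\end{thm}

\begin{proof}
By Remark~\ref{R:margin}, $\theta<1$ in both cases. Let $w_1\in\mathcal A_1$.
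By \eqref{HJB}, $L_1^v\psi_1=\rho_1\psi_1$ and
$L_1^{w_1,v_2}\psi_1\ge\rho_1\psi_1$. Parts (i) and (iii) of
Lemma~\ref{L:verify} yield
\[
J_1(i,v)\le\rho_1\le J_1(i,(w_1,v_2)),\qquad i\in S .
\]
The choice $w_1=v_1$ shows that $J_1(i,v)=\rho_1$. The same argument applies to
player~2.
\end{proof}

This completes the existence proof.

\subsection{The characterization of stationary equilibria}\label{S:conv}

Assumption~\ref{A4} is not needed from here on. Given $v_2\in\mathcal S_2$, an
\emph{eigenpair} of player 1 is a pair
$(\rho,\psi)\in\mathbb R\times L^\infty_W$ with $\psi>0$, $\psi(i_0)=1$ and
\[
\rho\psi(i)=\min_{a_1\in V_1(i)}L_1^{a_1,v_2(i)}\psi(i),\qquad i\in S .
\]
It is \emph{minimal} if no eigenpair has a smaller $\rho$. A \emph{minimizing
selector} is an element of $\mathcal S_1$ that attains the minimum at every
$i$. The same terms apply to player 2.

We use the following limit construction. Apply Lemma~\ref{L:fix} to finite sets
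$D_n\uparrow S$ containing $B$, and call the results $v^n$, $\rho_{k,n}$,
$\psi_{k,n}$. By compactness of $\mathcal R\times X_S\times X_S$ and
Lemma~\ref{L:basic}(ii), they converge along a subsequence to some
$v,\rho_k,\psi_k$ that satisfy \eqref{fix} with $D=S$, and hence \eqref{eig}.
Each $\psi_{k,n}$ has finite support, and $\psi_{k,n}(i)>0$ for fixed $i$ and
large $n$. So Lemma~\ref{L:verify}(ii) can be applied to $\psi_{k,n}$.

\begin{thm}\label{T:conv}
Let Assumptions~\ref{A1}--\ref{A3} hold. Against each $v_2\in\mathcal S_2$,
player 1 has exactly one minimal eigenpair. Its eigenvalue is
\[
\Lambda_1(v_2)=\inf_{w_1\in\mathcal A_1}J_1(i,(w_1,v_2))
\quad\text{for every }i\in S,
\]
and a stationary strategy attains this infimum if and only if it is a
minimizing selector for that eigenpair. The same holds for player 2, with
eigenvalue $\Lambda_2(v_1)$. Consequently, a stationary pair is a Nash
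equilibrium if and only if each component is a minimizing selector for the
minimal eigenpair against the other.
\end{thm}

\begin{proof}
Use the limit construction with $\mathcal R=\mathcal S_1\times\{v_2\}$, and
write $(\rho_n,\psi_n)\to(\rho,\psi)$ for the quantities of player 1. Up to
normalization, $(\rho,\psi)$ is an eigenpair, and $\rho\ge0$. By \eqref{fix}
and Lemma~\ref{L:verify}(ii), $J_1(i,(w_1,v_2))\ge\lim\rho_n=\rho$ for all
$w_1\in\mathcal A_1$. By Lemma~\ref{L:verify}(i), every minimizing selector
gives equality. So $\rho$ is the stated infimum.

\smallskip
\emph{Claim. If $w=(w_1,v_2)$ is stationary, $0<\phi\in L^\infty_W$ and
$L_1^w\phi\le\rho\phi$, then $\phi$ is a multiple of $\psi$.}

Let $t_n=\max_B\psi_n/\phi$, and let $s_n$ be the least nonnegative number with
$f_n:=s_nW+t_n\phi-\psi_n\ge0$. Suppose $s_n>0$. Since $\psi_n$ has finite
support, $f_n(j)=0$ for some $j$, and $j\notin B$ by the choice of $t_n$. The
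maximum principle, \eqref{drift} and \eqref{fix} give
\[
0\le(L_1^w-\rho)f_n(j)\le-\delta s_nW(j)+(\rho-\rho_n)\psi_n(j).
\]
As $\psi_n\le W$, it follows that $s_n\le|\rho-\rho_n|/\delta$. Thus $s_n\to0$.
With $t=\max_B\psi/\phi$, the function $f=t\phi-\psi$ is therefore nonnegative
and has a zero. Since $L_1^wf\le\rho f$, it vanishes identically. This proves
the claim.

\smallskip
Let $(\rho',\phi)$ be an eigenpair with $\rho'\le\rho$. The claim, applied with
one of its minimizing selectors, shows that $\phi$ is a multiple of $\psi$, and
then $\rho'=\rho$. This proves minimality and uniqueness.

Finally, let $w=(w_1,v_2)$ be stationary with $J_1(i,w)=\rho$. The limit
construction with $\mathcal R=\{w\}$ gives $0<\phi\in L^\infty_W$ and $\rho'$
with $L_1^w\phi=\rho'\phi$. Lemma~\ref{L:verify}(ii), applied to the
approximants, gives $\rho'\le J_1(i,w)=\rho$. By the claim,
$L_1^w\psi\le\rho\psi$, so $w_1$ is a minimizing selector.
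\end{proof}

Continuity of $\Lambda_1$ and $\Lambda_2$ is asserted in
\cite[Lemma~3.3]{GGPP}. The next result covers every game for which that
assertion is true.

\begin{proposition}\label{P:usc}
Let Assumptions~\ref{A1}--\ref{A3} hold. If $\Lambda_1$ and $\Lambda_2$ are
upper semicontinuous, then a stationary Nash equilibrium exists.
\end{proposition}

\begin{proof}
Use the limit construction with $\mathcal R=\mathcal S_1\times\mathcal S_2$. By
\eqref{fix} and Lemma~\ref{L:verify}(ii), $\rho_{1,n}\le\Lambda_1(v_2^n)$. Then
\eqref{eig} gives
$J_1(i,v)\le\rho_1\le\limsup_n\Lambda_1(v_2^n)\le\Lambda_1(v_2)$ for every $i$.
The same holds for player 2.
\end{proof}

\section{Example}

We show that the extra condition in case (b) of Theorem~\ref{T:Nash} cannot be
omitted.

\begin{example}\label{Ex}
Let $S=\{0,1,2,\dots\}$, $i_0=0$, $U_1(i)=U_2(i)=\{0,1\}$ and
$q_n=8\cdot3^n$. At state $0$ only the action of player 1 matters:
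\[
\bar\pi_{0n}(u)=8^{-n}+u_1I_{\{n=1\}}\quad(n\ge1),\qquad
\bar c_1(0,u)=\tfrac32(1-u_1),\qquad\bar c_2(0,u)=u_1 .
\]
At a state $n\ge1$ only the action of player 2 matters. The costs are
$\bar c_1(n,u)=q_n$ and $\bar c_2(n,u)=u_2/n$, and the nonzero jump rates are
\[
\begin{array}{ll}
\bar\pi_{n,n+1}=q_n,\quad\bar\pi_{n0}=2q_n&\text{if }u_2=0\ \text{(``fast'')},\\[3pt]
\bar\pi_{n0}=(1+2^{-n-1})q_n&\text{if }u_2=1\ \text{(``slow'')}.
\end{array}
\]
\end{example}

A stationary pair is described by $(x,y)$, where $x$ is the probability of
$u_1=1$ at state $0$ and $y_n$ is the probability of the slow action at state
$n$. The best responses form a cycle. If $x=0$, player 2 is always fast, and
then player 1 prefers $x=1$. If $x>0$, player 2 is slow somewhere, and then
player 1 prefers $x=0$.

\begin{proposition}\label{P:ex}
The game of Example~\ref{Ex} satisfies Assumptions~\ref{A1}, \ref{A2}{\rm(b)},
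\ref{A3} and condition \eqref{hub}. It has no Nash equilibrium in
$\mathcal S_1\times\mathcal S_2$.
\end{proposition}

\begin{proof}
We omit the actions from the notation $L_k$. For $f=1+h$ with $h(0)=0$, and for
$n\ge1$,
\begin{align}
L_1f(0)&=\sum_{j\ge1}8^{-j}h(j)+xh(1)+\tfrac32(1-x),\label{ex0}\\
L_1f(n)&=\begin{cases}
q_n\,[1+h(n+1)-2h(n)]&\text{(fast)},\\
q_n\,[1-2^{-n-1}h(n)]&\text{(slow)}.
\end{cases}\label{exn}
\end{align}

\emph{The hypotheses.} State $0$ leads to every other state in one jump, and
every other state leads to $0$. This gives irreducibility and \eqref{hub}.
Assumption~\ref{A1} holds with $\tilde W(n)=3^n$. Indeed
$\bar\pi_n\le24\tilde W(n)$, and $\sum_j\bar\pi_{nj}\tilde W(j)$ is finite for
$n=0$, equal to $16\tilde W(n)$ under the fast action, and negative under the
slow one.

Put $W(0)=1$ and $W(n)=3+2^{n+2}$ for $n\ge1$. By \eqref{exn},
$L_1W(n)\le-q_n$ under both actions. Also $\sum_j\bar\pi_{0j}W(j)<\infty$.
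Hence \eqref{lyap} holds with $\mathcal K=\{0\}$, $\ell(0)=2$ and
\[
\ell(n)=q_n+q_n/W(n),\qquad n\ge1 .
\]
Since $q_n/W(n)\to\infty$ and $\bar c_2\le1$, Assumption~\ref{A2}(b) holds.
Assumption~\ref{A3} holds because the action sets are finite.

Suppose now that $(x,y)$ is a Nash equilibrium. By Theorem~\ref{T:conv}, $x$
and $y$ are minimizing selectors for the minimal eigenpairs $(\rho_1,\psi_1)$
and $(\rho_2,\psi_2)$, and $\rho_1,\rho_2\ge0$ are the equilibrium costs.

\smallskip
\emph{Step 1: $x>0$.} Suppose $x=0$. Then the constant function $1$ is an
eigenfunction of player 2 with eigenvalue $0$, so $\psi_2\equiv1$. Its only
minimizing selector is $y\equiv0$.

When $x=0$, the function $f=I_{\{0\}}$ satisfies $L_1f\ge(\frac32-\frac17)f$,
whatever player 2 does. Under the pair $x=1$, $y\equiv0$, the function $f=1+h$
with $h(n)=1$ for $n\ge1$ satisfies $L_1f(0)=\frac87$ and $L_1f(n)=0$. So
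Lemma~\ref{L:verify} gives
\begin{equation}\label{gap}
J_1(0,(1,0))\le\tfrac87<\tfrac{19}{14}\le J_1(0,(0,y'))
\qquad\text{for all }y'\in\mathcal S_2 .
\end{equation}
Player 1 thus gains by deviating to $x=1$, a contradiction.

\smallskip
\emph{Step 2: $y_N=1$ for some $N\ge1$.} Let $f(0)=1$ and $f(n)=1-x/2$ for
$n\ge1$. Then $L_2f(0)=x-\frac x2(\frac17+x)\ge\frac37x$ and
$L_2f(n)\ge q_nx/2\ge x$. By Lemma~\ref{L:verify}(ii), $\rho_2\ge\frac37x>0$.

Suppose that $y_n<1$ for all $n$. Then the fast action attains the minimum in
the equation of player 2 at every $n\ge1$. With $d=1-\psi_2$, the fast and slow
actions give, respectively,
\begin{align}
q_n\,[3d(n)-d(n+1)]&=\rho_2\psi_2(n),\label{fast}\\
q_n(1+2^{-n-1})\,d(n)&\ge(\rho_2-1/n)\,\psi_2(n).\label{slow}
\end{align}
For $n>1/\rho_2$, \eqref{slow} and $\psi_2>0$ show that $0<d(n)<1$. Then
\eqref{fast} gives $d(n)\le\frac13d(n+1)+\rho_2/(3q_n)$. By iteration,
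\[
0<d(n)\le\frac{\rho_2}{3q_n}\sum_{m\ge0}9^{-m}=\frac{3\rho_2}{8q_n}.
\]
Hence $\psi_2(n)\to1$. Letting $n\to\infty$ in \eqref{slow}, we get
$\frac38\rho_2\ge\rho_2$, which is impossible.

\smallskip
\emph{Step 3: if $y_N=1$, the only minimizing selector of player 1 is $x=0$.}
Under $(0,y)$ we have $L_1W(0)=\frac27+\frac43+\frac32<4$ and $L_1W(n)<0$ for
$n\ge1$. So $\rho_1\le J_1(0,(0,y))\le4$ by Lemma~\ref{L:verify}(i). Put
$g(0)=1$ and $g(n)=1+2^n$ for $n\ge1$. By \eqref{exn}, under both actions,
\[
L_1g(n)\ge q_n/2=4\cdot3^n\ge\rho_1g(n),\qquad n\ge1 .
\]
Thus $r=\psi_1-g$ satisfies $r(0)=0$ and $L_1r(n)\le\rho_1r(n)$, that is,
\[
(\rho_1-\pi_{nn}-q_n)\,r(n)\ge(1-y_n)\,q_n\,r(n+1),\qquad n\ge1 .
\]
The coefficient on the left is positive, since $-\pi_{nn}>q_n$. At $n=N$ the
right side is zero, so $r(N)\ge0$, and backward induction gives $r(1)\ge0$.
Therefore $\psi_1(1)\ge3$. By \eqref{ex0}, the coefficient of $x$ in
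$L_1\psi_1(0)$ is $\psi_1(1)-1-\frac32>0$. So the minimum is attained only at
$x=0$.

\smallskip
Steps 2 and 3 contradict Step 1.
\end{proof}

\begin{remark}
In this example $\bar c_1(n,u)/\ell(n)\to1$, so Assumption~\ref{A4} fails. The
example also contradicts \cite[Lemma~3.3]{GGPP} directly. Let $y^N$ be slow at
$N$ and fast elsewhere, so that $y^N\to0$ in $\mathcal S_2$. By Step 3 and
\eqref{gap}, $\Lambda_1(y^N)\ge\frac{19}{14}$ for every $N$, whereas
$\Lambda_1(0)\le\frac87$. The step that fails in \cite{GGPP} is inequality
(3.29), where the stochastic representation is carried over to a pointwise
limit of eigenfunctions.
\end{remark}

\end{document}
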